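# Vertical Federated Learning with Missing Features: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

LASER-VFL trains split models on data with missing feature blocks by sampling mini-batches and prediction tasks. Its main theorem asserts an $\mathcal O(1/\sqrt T)$ nonconvex rate for the loss averaged over the random pattern of missing blocks. We show, with two clients and a quadratic loss, that this theorem is false as stated. We then give one short argument for two corrected forms, with the original assumptions, stepsizes and constants. For the loss on the observed data, the published bound holds with no extra term. For the averaged loss, it holds with one extra term, which vanishes for deterministic patterns and whose coefficient is optimal. The argument removes the sources of noise one at a time and then completes a square. It never computes the variance or the second moment of the update.

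## 1 Introduction

In vertical federated learning (VFL), $K$ clients hold different blocks of features of the same $N$ samples. Some blocks may be missing, and we call the record of which blocks are present the *mask*. LASER-VFL (Valdeira, Wang and Chi, 2025) trains predictors for all subsets of blocks by letting each client sample a few subsets per step.

Two objectives arise: the loss $\mathcal L^o$ on the observed data, and its average $\mathcal L$ over the mask. Theorem 1 of Valdeira et al. asserts that, under smoothness, unbiasedness and bounded variance, every stepsize $\eta\in(0,1/L]$ gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{2\Delta}{\eta T}+\eta L\left(\sigma_b^2+K\sigma_s^2\right). \tag{1}
$$

Here $\Delta:=\mathcal L(\theta^0)-\inf\mathcal L$, and the expectation is over the batches, the tasks and the mask.

**Reusing the mask.** The mask is drawn once, so the iterates depend on it. Training seeks a stationary point of $\mathcal L^o$, which need not be stationary for $\mathcal L$. As a result, (1) can fail, and no proof of the literal statement exists. We therefore ask:

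> *What is the correct form of (1), and how little is needed to prove it?*

**Our contributions.**

- We prove (1) for $\mathcal L^o$, and for $\mathcal L$ with a correction term (Theorem 1). Both bounds come from one inequality. The complete proof is Appendices B.1–B.3 and uses no external result.
- We disprove (1) and show that the correction has the best possible coefficient (Proposition 2). The failure also occurs with independently missing blocks and arbitrarily many samples (Proposition 3).
- As complements, we bound the correction explicitly for short runs (Proposition 1) and repair the linear convergence result (Theorem 2).

**Related work.** The standard analysis of nonconvex stochastic gradient descent (SGD) is due to Ghadimi and Lan (2013), and the proof of Valdeira et al. follows that pattern. Completing a square to expose a bias term is standard for biased SGD, as in Ajalloeian and Stich (2020). Our inequality for centered noise is familiar from randomized smoothing (Nesterov and Spokoiny, 2017), and treating random summands one at a time goes back to Lindeberg (1922). These tools are not new. The simplification lies in how they are combined, as Appendix A.1 explains.

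The difficulty caused by reusing a mask was identified by Sportisse et al. (2020), in their discussion of the least-squares method of Ma and Needell (2019). Genans and Scornet (2026) likewise restrict their guarantees to one pass. Proposition 1 adapts the observation of Hardt et al. (2016) and Lei (2023) that SGD does not depend on samples it has not visited. We know of no earlier counterexample to (1).

## 2 Definitions and Preliminaries

We recall the model and algorithm of Valdeira et al. Let $\mathcal K_o^n\subseteq\{1,\dots,K\}$ be the set of observed blocks of sample $n$, and let $\mathcal K_o=(\mathcal K_o^1,\dots,\mathcal K_o^N)$ be the mask. Client $k$ has a representation model $f_k$ and a fusion model $g_k$, and $\theta\in\mathbb R^d$ collects all parameters. A *task* of client $k$ is a set of blocks $\mathcal I\ni k$. Its loss on a batch $\mathcal B$ is the differentiable function

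$$
\mathcal L_{\mathcal Bk\mathcal I}(\theta):=\frac1{|\mathcal B|}\sum_{n\in\mathcal B}\ell\Big(g_k\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}f_i(x_i^n;\theta_{f_i});\theta_{g_k}\Big),y^n\Big).
$$

**The objectives.** All samples in a batch have the same observed set, which we denote by $M$. Define

$$
\mathcal L^o_{\mathcal Bk}:=\sum_{\mathcal I:\,k\in\mathcal I\subseteq M}\frac{\mathcal L_{\mathcal Bk\mathcal I}}{|\mathcal I|},\qquad
\mathcal L^o_{\mathcal B}:=\sum_{k=1}^K\mathcal L^o_{\mathcal Bk},\qquad
\mathcal L^o:=\frac1N\sum_{n=1}^N\mathcal L^o_{\{n\}}.
$$

For each fixed $\theta$, set $\mathcal L(\theta):=\mathbb E\,\mathcal L^o(\theta)$.

**The algorithm.** Training starts from a deterministic $\theta^0$. Step $t$ draws a batch $\mathcal B$. For $i=1,\dots,|M|$, each client $k\in M$ then draws $\mathcal S_{ki}$ uniformly among the $i$-element subsets of $M$ that contain $k$. With $\mathcal S_k:=(\mathcal S_{ki})_i$, the update is

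$$
\theta^{t+1}=\theta^t-\eta\sum_{k=1}^K\nabla\hat{\mathcal L}_{\mathcal B\mathcal S_k}(\theta^t),\qquad
\hat{\mathcal L}_{\mathcal B\mathcal S_k}:=\sum_{i=1}^{|M|}\frac1i\binom{|M|-1}{i-1}\mathcal L_{\mathcal Bk\mathcal S_{ki}}, \tag{2}
$$

where $\hat{\mathcal L}_{\mathcal B\mathcal S_k}:=0$ for $k\notin M$.

**Conventions.** As in the original analysis, a single mask serves the whole run. Each step uses fresh randomness, and the clients draw their tasks independently given the mask and the batch. Only masks of positive probability are considered. Every expectation is a finite sum, so it commutes with differentiation. We write $\mathbb E_t$ for expectation given the mask and all draws before step $t$.

## 3 Our method

**Key idea.** Update (2) is a gradient step on $\mathcal L^o$ followed by $K+1$ centered perturbations, one from the batch and one from each client. For an $L$-smooth function $\Phi$, a centered perturbation $\eta\xi$ raises the expected value by at most $\frac{\eta^2L}2\mathbb E\|\xi\|^2$, *wherever it is applied*. We can therefore remove the perturbations one by one, at total cost $\frac{\eta^2L}{2}(\sigma_b^2+K\sigma_s^2)$, and only a deterministic step remains.

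This reasoning does not require $\Phi$ to be the function whose gradient is sampled. The same argument thus covers $\Phi=\mathcal L^o$ and $\Phi=\mathcal L$.

## 4 Convergence guarantees

The assumptions are those of Valdeira et al. They are imposed for every mask and every $\theta$.

**Assumption 1 (Smoothness and finite infimum).** The gradient $\nabla\mathcal L^o$ is $L$-Lipschitz, and $\mathcal L^\star:=\inf\mathcal L>-\infty$.

By averaging, $\nabla\mathcal L$ is also $L$-Lipschitz.

**Assumption 2 (Unbiasedness).** $\mathbb E[\nabla\mathcal L^o_{\mathcal B}(\theta)\mid\mathcal K_o]=\nabla\mathcal L^o(\theta)$.

**Assumption 3 (Bounded variance).** There are $\sigma_b,\sigma_s>0$ such that, for every $k$,

$$
\mathbb E\big[\|\nabla\mathcal L^o_{\mathcal B}(\theta)-\nabla\mathcal L^o(\theta)\|^2\mid\mathcal K_o\big]\le\sigma_b^2,\qquad
\mathbb E\big[\|\nabla\hat{\mathcal L}_{\mathcal B\mathcal S_k}(\theta)-\nabla\mathcal L^o_{\mathcal Bk}(\theta)\|^2\mid\mathcal K_o,\mathcal B\big]\le\sigma_s^2.
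$$

We use the abbreviations

$$
\sigma^2:=\sigma_b^2+K\sigma_s^2,\qquad
\Delta^o:=\mathcal L^o(\theta^0)-\inf\mathcal L^o,\qquad
e_t:=\mathbb E\|\nabla\mathcal L^o(\theta^t)-\nabla\mathcal L(\theta^t)\|^2.
$$

The gap $\Delta^o\in[0,\infty]$ is finite whenever $\ell$ is bounded below.

**Lemma 1 (One-step inequality).** *Let Assumptions 2 and 3 hold, and let $\eta\in(0,1/L]$. Let $\Phi$ have an $L$-Lipschitz gradient; it may depend on the mask. Then*

$$
\|\nabla\Phi(\theta^t)\|^2\le\frac2\eta\big(\Phi(\theta^t)-\mathbb E_t\Phi(\theta^{t+1})\big)+\eta L\sigma^2+\|\nabla\mathcal L^o(\theta^t)-\nabla\Phi(\theta^t)\|^2. \tag{3}
$$

**Theorem 1 (Main result).** *Let Assumptions 1–3 hold, and let $\eta\in(0,1/L]$. For every mask,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla\mathcal L^o(\theta^t)\|^2\mid\mathcal K_o\big]\le\frac{2\Delta^o}{\eta T}+\eta L\left(\sigma_b^2+K\sigma_s^2\right). \tag{4}
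$$

*Moreover,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{2\Delta}{\eta T}+\eta L\left(\sigma_b^2+K\sigma_s^2\right)+\frac1T\sum_{t=0}^{T-1}e_t. \tag{5}
$$

*If the mask is deterministic, both inequalities are exactly (1).*

With $\eta=1/(L\sqrt T)$, the right side of (4) equals $(2L\Delta^o+\sigma^2)/\sqrt T$. LASER-VFL therefore attains the claimed rate on the data it observes, whichever blocks are missing. For the averaged loss, the following bound makes (5) explicit in a basic case.

**Proposition 1 (Size of the correction).** *Let Assumption 3 hold. Suppose that $\mathcal K_o^1,\dots,\mathcal K_o^N$ are independent, and that each batch is one uniform sample, drawn independently of the mask. Then, for $1\le T<N$,*

$$
\frac1T\sum_{t=0}^{T-1}e_t\le\frac{2\sigma_b^2T}{N-T}.
$$

In this case the $\mathcal O(1/\sqrt T)$ rate also holds for $\mathcal L$ as long as $T\le N^{2/3}$. Lei (2023) obtains the same horizon for population gradients of SGD, using a bound on the gradients rather than on their variance.

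Lemma 1 also gives a linear rate under the Polyak–Łojasiewicz (PL) inequality, by the usual recursion (Karimi et al., 2016).

**Assumption 4 (PL inequality).** For some $\mu\in(0,L]$ and all $\theta$, $\|\nabla\mathcal L(\theta)\|^2\ge2\mu(\mathcal L(\theta)-\mathcal L^\star)$.

**Theorem 2 (Linear convergence).** *Let Assumptions 1–4 hold, let $\eta\in(0,1/L]$, and put $\delta^t:=\mathbb E\mathcal L(\theta^t)-\mathcal L^\star$. Then*

$$
\delta^T\le(1-\mu\eta)^T\delta^0+\frac{\eta L\sigma^2}{2\mu}+\frac1{2\mu}\max_{t<T}e_t.
$$

Theorem 2 of Valdeira et al. is this bound without its last term. The proofs for this section are in Appendix B.

## 5 Counterexamples

We now show that the correction terms are necessary.

**Proposition 2 (Two clients).** *There is an instance satisfying Assumptions 1–4 on which (1) fails, and on which Theorem 2 fails without its last term. On this instance, (5) fails for suitable $\eta$ and $T$ if its last term is multiplied by any constant less than $1$.*

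*Proof.* Take $K=2$ and one sample, with $x_1=x_2=1$ and $y=0$. Let $f_k(x;\theta_k)=\theta_kx$, let $g_k$ be the identity, and let $\ell(h,y)=\frac12(h-y)^2$. The observed set is $\{J\}$, with $J$ uniform on $\{1,2\}$. Then

$$
\mathcal L^o(\theta)=\tfrac12\theta_J^2,\qquad \mathcal L(\theta)=\tfrac14(\theta_1^2+\theta_2^2).
$$

Given the mask, only one batch and one task are possible. Assumptions 1–4 therefore hold with $L=1$, $\mu=\frac12$ and $\sigma_b=\sigma_s=1$, so that $\sigma^2=3$.

Start at $\theta^0=(1,1)$, where $\Delta=\frac12$. The unobserved coordinate never moves. Hence, for all $t$ and $\eta$,

$$
\|\nabla\mathcal L(\theta^t)\|^2=\mathcal L(\theta^t)\ge\tfrac14.
$$

For $T=400$ and $\eta=\frac1{20}$, the right side of (1) is $\frac15<\frac14$. The bound of Theorem 2 without its last term is at most $\frac12e^{-10}+\frac3{20}<\frac14$.

Finally, $\nabla\mathcal L^o(\theta)-\nabla\mathcal L(\theta)$ has coordinates $\pm\theta_k/2$, so it has the same norm as $\nabla\mathcal L(\theta)$. The last term of (5) thus *equals* its left side, which is at least $\frac14$. For $\eta=1/\sqrt T$, the other two terms sum to $4/\sqrt T\to0$. ∎

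The failure does not depend on having one sample or on dependence between blocks.

**Proposition 3 (Independently missing blocks).** *Fix $K\ge1$ and $p\in(0,1)$, and let each block of each sample be observed independently with probability $p$. There is $c=c(K,p)>0$ such that, for every even $N$, some instance satisfying Assumptions 1–3 has, with $\eta=1/(L\sqrt T)$,*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\ge\frac cN,
$$

*whereas the right side of (1) tends to zero.*

*Proof.* Let $g_k$ output a scalar parameter $\theta_k$, and let there be no other parameters. Take half of the labels to be $+1$ and half to be $-1$. Use the logistic loss $\ell(h,y)=\log(1+e^{-2yh})\ge0$, whose derivative in $h$ is $\tanh h-y$. Then

$$
\mathcal L^o_{\{n\}}(\theta)=\sum_kw_{nk}\,\ell(\theta_k,y^n),\qquad
w_{nk}:=\sum_{\mathcal I:\,k\in\mathcal I\subseteq\mathcal K_o^n}\frac1{|\mathcal I|}\le W:=2^{K-1}.
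$$

Use uniform singleton batches. All tasks of a client have the same loss, so task sampling adds no noise. Assumptions 1–3 hold with $L=W$, $\sigma_b^2=4KW^2$ and any $\sigma_s>0$.

The weights $w_{n1}$ are i.i.d., with mean $m>0$ and variance $s^2>0$ depending only on $K$ and $p$. Put $A:=\frac1N\sum_nw_{n1}\in[0,W]$ and $Z:=\frac1N\sum_nw_{n1}y^n$. Since the labels sum to zero,

$$
\mathbb EZ^2=\frac{s^2}N,\qquad \partial_1\mathcal L(\theta)=m\tanh\theta_1,\qquad \partial_1\mathcal L^o(\theta)=A\tanh\theta_1-Z.
$$

Thus $Z=\frac Am\partial_1\mathcal L(\theta)-\partial_1\mathcal L^o(\theta)$ at every $\theta$. In particular,

$$
\frac{s^2}N\le\frac{2W^2}{m^2}\,\mathbb E\|\nabla\mathcal L(\theta^t)\|^2+2\,\mathbb E\|\nabla\mathcal L^o(\theta^t)\|^2.
$$

Average over $t<T$. By (4), the average of the last term tends to zero, which gives the claim with $c=m^2s^2/(2W^2)$. ∎

## 6 Conclusions

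The convergence analysis of LASER-VFL reduces to one inequality for centered noise and one completed square. The published bound is correct for the observed loss, and hence for every deterministic mask. For the mask-averaged loss it is false in general, and (5) supplies the missing term. Bounding that term for larger batches, whose selection depends on the mask, is left for future work.

## A Additional discussions

### A.1 Comparison with the closest proofs

The simplest earlier route we know is that of Ghadimi and Lan (2013), or its biased version in Ajalloeian and Stich (2020). It expands the objective at $\theta^t$ along the entire random update, so it needs the mean and second moment of that update. For LASER-VFL, obtaining these takes four steps, all of which occur in Valdeira et al.:

1. Prove that the full update is unbiased.
2. Split its second moment into squared mean and variance.
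3. Split the variance into batch and task parts by cancelling a cross term.
4. Split the task part over the clients by cancelling further cross terms.

Our proof checks only that each draw is centered. It then expands $\Phi$ at the point reached just before that draw's noise is added. No sum of noises is ever squared, and the vanishing linear term in (7) replaces steps 2–4. Since $\Phi$ is arbitrary, there is also no final passage from $\mathcal L^o$ to $\mathcal L$.

### A.2 Where the published proof fails

That final passage is the faulty one. Conditioning on the past batches and tasks, the published proof replaces the conditional means of $\mathcal L^o(\theta^t)$ and $\nabla\mathcal L^o(\theta^t)$ by $\mathcal L(\theta^t)$ and $\nabla\mathcal L(\theta^t)$. But $\mathbb E\mathcal L^o(\theta)=\mathcal L(\theta)$ is an identity for fixed $\theta$, while $\theta^t$ depends on the mask. In Proposition 2 with $\eta=1$, every $t\ge1$ has $\mathcal L^o(\theta^t)=0$ and $\mathcal L(\theta^t)=\frac14$.

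Our argument does give (1) verbatim under either of two hypotheses that remove this dependence.

- **Each iterate is independent of the mask.** Sum the expectation of (3) with $\Phi=\mathcal L^o$. Independence gives $\mathbb E\mathcal L^o(\theta^T)=\mathbb E\mathcal L(\theta^T)\ge\mathcal L^\star$. With Jensen's inequality, it also gives $\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\mathbb E\|\nabla\mathcal L^o(\theta^t)\|^2$.
- **The mask is redrawn at every step, and $\sigma_b^2$ includes this noise.** That is, assume $\mathbb E\|\nabla\mathcal L^o_{\mathcal B}(\theta)-\nabla\mathcal L(\theta)\|^2\le\sigma_b^2$. Treat the mask as part of the batch draw, and run Appendix B.2 with $\Phi=\mathcal L$ and $v=\nabla\mathcal L(\theta)$. Then $u=v$, so the correction vanishes.

## B Proofs

### B.1 Preliminaries

Let $\nabla\Phi$ be $L$-Lipschitz. Integrating the gradient along a segment gives

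$$
\Phi(z+h)\le\Phi(z)+\langle\nabla\Phi(z),h\rangle+\tfrac L2\|h\|^2. \tag{6}
$$

If $z$ is fixed and $\mathbb E\xi=0$, the linear term has mean zero for $h=-\eta\xi$. Hence

$$
\mathbb E\,\Phi(z-\eta\xi)\le\Phi(z)+\tfrac{\eta^2L}2\,\mathbb E\|\xi\|^2. \tag{7}
$$

### B.2 Proof of Lemma 1

Condition on the mask and all draws before step $t$. Write $\theta=\theta^t$, $u=\nabla\Phi(\theta)$ and $v=\nabla\mathcal L^o(\theta)$. Update (2) reads

$$
\theta^{t+1}=\theta-\eta v-\eta\xi_0-\eta\xi_1-\dots-\eta\xi_K,
$$

where

$$
\xi_0:=\nabla\mathcal L^o_{\mathcal B}(\theta)-v,\qquad
\xi_k:=\nabla\hat{\mathcal L}_{\mathcal B\mathcal S_k}(\theta)-\nabla\mathcal L^o_{\mathcal Bk}(\theta)\quad(k\ge1).
$$

Revealing $\mathcal B,\mathcal S_1,\dots,\mathcal S_K$ in order determines $\xi_0,\xi_1,\dots,\xi_K$ in order. Each is centered given the earlier draws. For $\xi_0$ this is Assumption 2, and $\xi_k=0$ for clients $k\notin M$. For $k\in M$, a task of size $i$ is drawn with probability $\binom{|M|-1}{i-1}^{-1}$. Its expected weight in (2) is therefore $1/i$, which is its weight in $\mathcal L^o_{\mathcal Bk}$.

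Now remove $\xi_K,\dots,\xi_0$ in turn by (7), each time conditioning on the earlier draws. By Assumption 3,

$$
\mathbb E_t\Phi(\theta^{t+1})\le\Phi(\theta-\eta v)+\tfrac{\eta^2L}2\left(K\sigma_s^2+\sigma_b^2\right).
$$

By (6) and $\eta L\le1$,

$$
\Phi(\theta-\eta v)\le\Phi(\theta)-\eta\langle u,v\rangle+\tfrac\eta2\|v\|^2=\Phi(\theta)-\tfrac\eta2\|u\|^2+\tfrac\eta2\|v-u\|^2.
$$

Combining the two displays and multiplying by $2/\eta$ gives (3). ∎

### B.3 Proof of Theorem 1

Take $\Phi=\mathcal L^o$ in (3), so that the last term is zero. Take expectations given $\mathcal K_o$ and average over $t<T$. The differences of $\Phi$ telescope to at most $\Delta^o$, which gives (4).

Next take $\Phi=\mathcal L$ and full expectations. The differences telescope to at most $\Delta$, and the last term has mean $e_t$, which gives (5). For a deterministic mask, $\mathcal L^o=\mathcal L$. ∎

### B.4 Proof of Theorem 2

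Take expectations in (3) with $\Phi=\mathcal L$. By Assumption 4, the left side is at least $2\mu\delta^t$, so

$$
\delta^{t+1}\le(1-\mu\eta)\delta^t+\tfrac\eta2\left(\eta L\sigma^2+e_t\right).
$$

Iterate this inequality, using $0\le1-\mu\eta<1$ and $\sum_{j\ge0}(1-\mu\eta)^j=1/(\mu\eta)$. ∎

### B.5 Proof of Proposition 1

Fix $t<T$. Condition on the indices drawn before step $t$, their observed sets, and the tasks drawn before step $t$. This fixes $\theta=\theta^t$ and a set $U$ of at most $t$ visited indices. The observed sets outside $U$ remain independent, with their original laws. Until the last paragraph, expectations are under this conditioning.

For a list $a=(a_1,\dots,a_N)$ of vectors with average $\bar a$, put

$$
V(a):=\frac1N\sum_n\|a_n-\bar a\|^2=\frac1N\sum_n\|a_n\|^2-\|\bar a\|^2.
$$

Let $v_n:=\nabla\mathcal L^o_{\{n\}}(\theta)$. Then $\bar v=\nabla\mathcal L^o(\theta)$, and Assumption 3 says that $V(v)\le\sigma_b^2$ for every mask.

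*Variance.* The $v_n$ are independent, so $\sum_n\mathbb E\|v_n-\mathbb Ev_n\|^2=N^2\,\mathbb E\|\bar v-\mathbb E\bar v\|^2$. Therefore

$$
\sigma_b^2\ge\mathbb EV(v)=V(\mathbb Ev)+(N-1)\,\mathbb E\|\bar v-\mathbb E\bar v\|^2.
$$

Since $V(\mathbb Ev)\ge0$, the variance of $\bar v$ is at most $\sigma_b^2/(N-1)$.

*Bias.* Keeping $\theta$ fixed, redraw the observed sets in $U$ independently, and let $v'$ be the resulting list. The new mask has the original law, so $\mathbb E\bar v'=\nabla\mathcal L(\theta)$ and $V(v')\le\sigma_b^2$. The list $a:=v-v'$ vanishes outside $U$ and satisfies $V(a)\le2V(v)+2V(v')\le4\sigma_b^2$. By Cauchy–Schwarz,

$$
\|\bar a\|^2\le\frac t{N^2}\sum_n\|a_n\|^2=\frac tN\big(V(a)+\|\bar a\|^2\big).
$$

Hence $\|\bar a\|^2\le4\sigma_b^2t/(N-t)$. The same bound holds for $\|\mathbb E\bar a\|^2=\|\mathbb E\bar v-\nabla\mathcal L(\theta)\|^2$.

Adding the variance and the squared bias, and removing the conditioning, gives

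$$
e_t\le\frac{\sigma_b^2}{N-1}+\frac{4\sigma_b^2t}{N-t}\le\frac{\sigma_b^2(1+4t)}{N-T}.
$$

The average of $1+4t$ over $0\le t<T$ is $2T-1$, which proves the claim. ∎
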